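# Sharp limits of offline-online decomposition in nonlinear Bayesian optimal experimental design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Chen and Ghattas place sensors for nonlinear inverse problems by storing data-space Hessians offline and scoring each design online from the eigenvalues of their principal submatrices. We ask how well such a score can represent the expected information gain (EIG) when the stored matrices are chosen optimally, in any number and at any cost. For designs with $r$ sensors, we prove that the worst-case approximation factor is exactly $r$. This factor is already achieved by adding up the gains of the individual sensors. With fewer than $(2r)^n$ candidate locations, the factor can still be $r^{1-1/n}/(96n)$. Both lower bounds hold for the log-normal diffusion problem with its usual prior covariance and a suitable prior mean. They follow from two comparison theorems for log-determinants over random designs, together with a construction that realizes any discrete entropy function, to any accuracy, as the EIG of a diffusion problem.

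## 1 Introduction

The parameters of a model governed by partial differential equations (PDEs) often have to be inferred from a few sensors. Bayesian optimal experimental design selects these sensors by maximizing the expected information gain (EIG). In a linear Gaussian problem, one matrix determines the EIG of every design through the log-determinants of its principal submatrices. Once that matrix is known, designs can be compared without further PDE solves.

Wu, Chen and Ghattas [1] carried this offline-online decomposition over to nonlinear problems. They linearize at points that do not depend on the design, either fixed maximum a posteriori (MAP) points or prior samples, and store one matrix for each point. If the resulting criterion is inaccurate, one could try more points, better points, or matrices fitted directly to values of the EIG. This raises the question studied here: *is the EIG of a nonlinear problem always close to some criterion of this form?*

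**Related work.** Laplace approximations of the EIG were developed in [2], and their evaluation by neural operators was analyzed in [3]. Bounds based on logarithmic Sobolev inequalities appear in [4, 5]. For additive independent Gaussian noise, the sharpest incremental bounds of Doumbouya, Vidard and Zahm [5] are criteria of the form considered here, with an error controlled by the non-Gaussianity of the problem. All these papers analyze particular approximations. We know of no earlier lower bound that covers every choice of the stored matrices.

General monotone submodular functions can be polynomially far from every function with a short description, and from every coverage function [6, 7]. We do not know whether the matroids behind these results arise as information gains. Our examples are closer to those of Dughmi, Kalayci and Patel [8], who showed that a pairwise independent random set of vectors over a finite field can have very small rank. Positive results under pairwise independence are known for special classes of matroids [8, 9].

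Several of our tools have earlier sources. The rescaling in Section 3.1 is a regularized form of Forster's [10], related to the reweighting in [11]. Scaling was used in [12] to show that real configurations cannot imitate finite geometries. Expansion and geometric partitions were combined in [13], and network limits of high-contrast media are studied in [14].

**Contributions.** Let $\kappa_r(\Psi)$ be the best factor within which an offline criterion approximates the EIG $\Psi$ on all designs with $r$ sensors (Definition 2.1).

1. We prove that $\sup_\Psi\kappa_r(\Psi)=r$ for every $r\ge2$ (Theorem 4.2). In the worst case, no choice of matrices improves on ignoring all interactions between sensors.
2. We show that polynomially many candidates suffice for a factor of order $r^{1-1/n}$, for any fixed $n\ge2$. In terms of the number $d$ of candidates, the factor can be of order $d^{1/4}$. This holds even if the stored linear models have arbitrarily many outputs per sensor (Theorem 4.3).
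3. We obtain both results for the nonlinear test problem of [1], changing only the prior mean, the candidate locations and the noise level (Theorem 4.1).

**Paper overview.** Section 2 defines the problem and the criteria. Section 3 proves the comparison theorems for linear problems. Section 4 constructs nonlinear problems that violate them, and Section 5 concludes.

## 2 Bayesian optimal experimental design

This section introduces the forward model and the class of criteria, and gives the elementary upper bound.

### 2.1 Bayesian inverse problem

Candidate sensor $j\in\{1,\dots,d\}$ returns $y_j=F_j(m)+\sigma\xi_j$. Here $m$ is the parameter, $F_j(m)$ has finite variance, and the $\xi_j$ are independent standard Gaussians, independent of $m$.

Our lower bounds use the model of [1, Section 5.2]:
$$
-\nabla\cdot(e^m\nabla u)=0\quad\text{in }\mathcal D=(0,1)^2,\qquad F_j(m)=u(x_j).
$$
The boundary conditions are $u=1$ on the top edge, $u=0$ on the bottom edge, and zero flux on the sides. By the maximum principle, $0\le u\le1$.

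The prior is $m=m_{\rm pr}+\zeta$. Throughout, $\zeta$ is a fixed centered Gaussian field with continuous paths on $\overline{\mathcal D}$. We write $\zeta_1=\zeta(\frac13,\frac12)$ and $\zeta_2=\zeta(\frac23,\frac12)$, and assume that $\zeta_1-\zeta_2$ has positive variance. The prior with covariance $\mathcal A^{-2}$ in [1] is of this kind. A *diffusion problem* is a choice of a smooth mean $m_{\rm pr}$, points $x_1,\dots,x_d\in\mathcal D$, and $\sigma>0$.

### 2.2 Expected information gain

For a set $S$ of sensors, the EIG is the mutual information
$$
\Psi(S)=I(m;y_S)=\mathsf h(F_S(m)+\sigma\xi_S)-\mathsf h(\sigma\xi_S),\tag{1}
$$
where $\mathsf h$ is differential entropy. Fix a budget $r\ge2$. A *design* is a set of exactly $r$ sensors. A bar, as in $\overline\Psi$, denotes the average over all designs.

### 2.3 Offline criteria for sensor placement

For a $d\times d$ matrix $H$, let $H_S$ be its principal submatrix on $S$. This is $WHW^T$ in the notation of [1]. Throughout, $\phi$ denotes either of the functions
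$$
\phi_{\rm lin}(\lambda)=\log(1+\lambda),\qquad \phi_{\rm fix}(\lambda)=\log(1+\lambda)-\frac{\lambda}{1+\lambda}.
$$

**Definition 2.1.** An *offline criterion* is a function
$$
\Phi(S)=c_0+\sum_{i=1}^N c_i\operatorname{tr}\phi_i(H^i_S),
$$
where $N$ is arbitrary, $c_0,\dots,c_N\ge0$, $\phi_i\in\{\phi_{\rm lin},\phi_{\rm fix}\}$, and the $H^i$ are positive semidefinite matrices that do not depend on $S$. The *distortion* $\kappa_r(\Psi)$ is the infimum of all $\kappa\ge1$ for which some offline criterion satisfies $\Psi\le\Phi\le\kappa\Psi$ on every design.

The linear criterion of [1] uses $\phi_{\rm lin}$. Its fixed MAP point and prior sample point criteria use $\phi_{\rm fix}$. All three are offline criteria, with or without low-rank truncation.

**Proposition 2.2.** *Every problem satisfies $\kappa_r(\Psi)\le r$.*

*Proof.* Take $H=\operatorname{diag}(e^{2\Psi(\{j\})}-1)$, so that $\Phi(S)=\frac12\operatorname{tr}\phi_{\rm lin}(H_S)=\sum_{j\in S}\Psi(\{j\})$. Subadditivity of entropy in (1) gives $\Psi\le\Phi$. Monotonicity of mutual information gives $\Phi\le r\Psi$. ∎

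Both functions $\phi$ are increasing bijections of $[0,\infty)$, and $\phi'(\lambda)/\lambda$ decreases to zero. By Tonelli's theorem,
$$
\phi(\lambda)=\int_0^\infty\min(\lambda,s)^2\,w(s)\,ds,\qquad w(s)=-\tfrac12\big(\phi'(s)/s\big)'\ge0.\tag{2}
$$
In particular $\sqrt{\phi(\lambda)}/\lambda$ is nonincreasing, so $\sqrt\phi$ is subadditive.

If $H$ is the Gram matrix of vectors $a_1,\dots,a_d$, then
$$
\operatorname{tr}\phi(H_S)=\operatorname{tr}\phi(X_S),\qquad X_S=\sum_{j\in S}a_ja_j^T.
$$
More generally, a *block criterion* allows terms $\operatorname{tr}\phi(X_S)$ with $X_S=\sum_{j\in S}A_jA_j^T$, where each real matrix $A_j$ has any number of columns.

## 3 Linear Bayesian inverse problems

In this section we show that weak independence properties of a random design force $\mathbb E\operatorname{tr}\phi(X_S)$ to be nearly as large as under full independence. The estimates are uniform in the number, dimension and size of the vectors.

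### 3.1 Rescaling

**Lemma 3.1.** *Let matrices $A_j$ and numbers $p_j\ge0$ be given. After multiplying each $A_j$ on the right by an orthogonal matrix, there is $M\succeq I$ with the following property. For each column $a$ of $A_j$, put*
$$
\ell=a^TM^{-1}a,\qquad b=M^{-1/2}a/\sqrt{\max(1,\ell)},
$$
*and let $B_j$ have these columns $b$. Then the columns of each $B_j$ are orthogonal and have length at most one, and*
$$
K:=\sum_jp_jB_jB_j^T=I-M^{-1}.
$$

*Proof.* Let $f(x)=1/\max(1,x)$. The continuous map
$$
M\mapsto I+\sum_jp_jA_j\,f(A_j^TM^{-1}A_j)\,A_j^T
$$
sends the compact convex set $\{I\preceq M\preceq I+\sum_jp_jA_jA_j^T\}$ into itself. Take a fixed point by Brouwer's theorem. Rotate the columns of each $A_j$ so that $A_j^TM^{-1}A_j$ is diagonal, and multiply the fixed point equation by $M^{-1/2}$ on both sides. ∎

Call a column *heavy* if $\ell>1$, and *light* otherwise. Heavy columns have $|b|=1$. Let $P$ be the spectral projector of $M$ for eigenvalues at least $2$, and let $Q=I-P$. Since $K\succeq\frac12I$ on the range of $P$,
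$$
\operatorname{rank}P\le\min\{2\operatorname{tr}K,\ 4\operatorname{tr}(PK^2)\}.\tag{3}
$$
We also have
$$
\|M^{1/2}Q\|\le\sqrt2,\qquad Qa=M^{1/2}Qb\quad\text{for every light column}.\tag{4}
$$

### 3.2 Pairwise independent designs

Consider random sets $S$ such that, for some $\theta\in[0,1]$,
$$
\mathbb P(j\in S)=p_j,\qquad\mathbb P(i,j\in S)=\theta p_ip_j\quad(i\ne j).\tag{5}
$$
Examples are pairwise independent sets and uniformly random designs.

**Theorem 3.2.** *Let $S$ and $S'$ satisfy (5) with the same $p_j$. Then, for all matrices $A_j$,*
$$
\mathbb E\operatorname{tr}\phi(X_S)\ge\tfrac1{32}\,\mathbb E\operatorname{tr}\phi(X_{S'}).
$$

*Proof.* By (2) and scaling, it suffices to treat $\chi(\lambda)=\min(\lambda,1)^2$ in place of $\phi$. Apply Lemma 3.1 and set
$$
D_1=\sum_jp_j\sum_{b\in B_j}|b|^4,\qquad D_2=\operatorname{tr}K^2.
$$
The theorem follows if every random set satisfying (5) obeys
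$$
\tfrac18(D_1+D_2)\le\mathbb E\operatorname{tr}\chi(X_S)\le4(D_1+D_2).\tag{6}
$$
We use that, for symmetric matrices $C_j$, condition (5) gives
$$
\mathbb E\Big(\sum_{j\in S}C_j\Big)^2=\sum_j(p_j-\theta p_j^2)C_j^2+\theta\Big(\sum_jp_jC_j\Big)^2\preceq\sum_jp_jC_j^2+\Big(\sum_jp_jC_j\Big)^2.\tag{7}
$$

*Lower bound.* Let $Y=\sum_{j\in S}B_jB_j^T$. Since $Y\preceq M^{-1/2}X_SM^{-1/2}$ and $M\succeq I$, the ordered eigenvalues of $Y$ are at most those of $X_S$. It therefore suffices to bound $\mathbb E\operatorname{tr}\chi(Y)$ from below.

We have $\mathbb EY=K$, and (7) gives $\mathbb EY^2\preceq K+K^2\preceq2K$. The scalar inequality $\min(y,1)\ge y-y^2/4$ then yields $\mathbb E\min(Y,1)\succeq K/2$, where the minimum acts on eigenvalues. By Jensen's inequality,
$$
\mathbb E\operatorname{tr}\chi(Y)=\mathbb E\|\min(Y,1)\|_F^2\ge D_2/4.
$$

Next let $G$ be the Gram matrix of the columns of the $B_j$ with $j\in S$, and put $Z=\min(G,1)$. Then $\operatorname{tr}\chi(Y)=\|Z\|_F^2\ge\sum_bZ_{bb}^2$. For a column $b$ of $B_j$, the inequality $Z\succeq G-G^2/4$, orthogonality within $B_j$, and (5) give
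$$
\mathbb E[Z_{bb}\mid j\in S]\ge|b|^2-\tfrac14\big(|b|^4+b^TKb\big)\ge\tfrac12|b|^2.
$$
Hence $\mathbb E\operatorname{tr}\chi(Y)\ge D_1/4$. Averaging the two estimates proves the lower bound in (6).

*Upper bound.* By interlacing, adding a positive semidefinite matrix of rank $k$ increases $\operatorname{tr}\chi$ by at most $k$. The Gram matrix of the light columns $a$ is the sum of the Gram matrices of the $Pa$ and of the $Qa$. Therefore
$$
\operatorname{tr}\chi(X_S)\le\#\{\text{heavy columns in }S\}+\operatorname{rank}P+\Big\|\sum_{\text{light }a\text{ in }S}Qaa^TQ\Big\|_F^2.
$$
The first term has mean equal to the contribution of the heavy columns to $D_1$. The second is at most $4\operatorname{tr}(PK^2)$ by (3).

By (4), the third is at most $4\|\sum_{j\in S}C_j\|_F^2$, where $C_j=\sum_{\text{light }b\in B_j}Qbb^TQ$. Here $\operatorname{tr}C_j^2\le\sum_{\text{light }b\in B_j}|b|^4$ and $0\preceq\sum_jp_jC_j\preceq QKQ$. By (7), the mean of the third term is at most four times the light contribution to $D_1$, plus $4\operatorname{tr}(QK^2)$. Adding the three bounds proves (6). ∎

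Replacing $A_j$ by $tA_j$ and letting $t\to\infty$ gives the same inequality for $\operatorname{rank}X_S$. Thus, over the reals, pairwise independence loses at most a constant factor in expected rank. Over finite fields the loss is unbounded [8].

### 3.3 Designs drawn from a sampler

To find the exact distortion, we need to replace $1/32$ by $1-\varepsilon$. In this subsection each sensor has a single vector $a_j$. Let $V$ be the finite set of candidates and $\mu$ the uniform measure on $V$.

**Definition 3.3.** A random probability measure $\nu$ on $V$ is a *$\beta$-sampler* if $\mathbb E\nu=\mu$ and
$$
\mathbb E|\nu(f)-\mu(f)|^2\le\beta\,\mu(|f|^2)\quad\text{for all }f:V\to\mathbb R.\tag{8}
$$

Summing over coordinates extends (8) to functions with values in any Euclidean space.

Let $\mathbf j=(j_1,\dots,j_r)$ consist of conditionally independent draws from $\nu$. Let $\mathbf j'$ consist of independent draws from $\mu$, independent of $(\nu,\mathbf j)$. For any tuple, possibly with repetitions, put
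$$
g(\mathbf j)=\operatorname{tr}\phi\Big(\sum_{l=1}^ra_{j_l}a_{j_l}^T\Big).
$$
We need the following result of Matoušek [15, Theorem 3.1].

**Proposition 3.4.** *Let $D\ge2$ and $2\le k<N$. Any $N$ distinct points in $\mathbb R^D$ can be partitioned into classes with sizes in $[k,2k)$, each contained in a relatively open simplex, so that every hyperplane crosses at most $C_D(N/k)^{1-1/D}$ of the simplices. Here a hyperplane crosses a simplex if it meets it without containing it.*

Take $k=\lceil N/L\rceil$ for a large integer $L$, or use singletons if $N\le2L$. This gives the form we use:

> **(P)** For each $\eta>0$, every finite subset of $\mathbb R^D$ has a partition into at most $L(D,\eta)$ classes such that the classes split by any one open half-space contain at most a fraction $\eta$ of the points.

For $X\succeq0$, write $\|a\|_X^2=a^T(I+X)^{-1}a$. This is the posterior variance of the observation $a$ after measurements with information matrix $X$. The next lemma says that a few measurements cannot explain the sensors drawn from $\nu$ much better than those drawn from $\mu$, even when the measurements are chosen knowing $\nu$.

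**Lemma 3.5.** *For each $\eta>0$ there is $C=C(r,\eta)$ such that, for every $\beta$-sampler, all vectors $a_j$ and all $s>0$,*
$$
\mathbb E\sup_{X\succeq0,\ \operatorname{rank}X\le r}\Big[\mu\{j:\|a_j\|_X^2>49s\}-\nu\{j:\|a_j\|_X^2>s\}\Big]\le\eta+C\sqrt\beta.
$$

*Proof.* Rescale the $a_j$ so that $s=1/4$. Put $n=\lceil4r/\eta\rceil$. Enlarging the ambient space, we may assume that its dimension is at least $2n$. Apply Lemma 3.1 with $p_j=n/|V|$. Then $\mu(bb^T)=K/n\preceq I/n$ and $\operatorname{tr}K\le n$. We bound the contributions of heavy and light sensors separately.

*Heavy sensors.* Let $\Pi$ be the orthogonal projector onto the range of $M^{-1/2}XM^{-1/2}$. For heavy $j$,
$$
\|a_j\|_X^2\ge a_j^T(M+X)^{-1}a_j\ge\ell_j\,b_j^T(I-\Pi)b_j\ge1-|\Pi b_j|^2.
$$
Since $\operatorname{rank}\Pi\le r$, Markov's inequality gives
$$
\nu\{j\text{ heavy}:\|a_j\|_X^2\le\tfrac14\}\le2\operatorname{tr}\big(\Pi\,\nu(bb^T)\big)\le\frac{2r}n+2\sqrt r\,\|\nu(bb^T)-\mu(bb^T)\|_F.
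$$
The heavy contribution is at most the right side plus $|\mu(\text{heavy})-\nu(\text{heavy})|$. This bound does not depend on $X$. By (8), its mean is at most $\eta/2+(1+2\sqrt r)\sqrt\beta$.

*Light sensors.* By (3), the range of $P$ lies in a subspace $E$ of dimension $2n$. By (4), each light $a_j$ is within distance $\sqrt2$ of $E$. Choose $z_j\in E$ with $|a_j-z_j|\le3/2$ so that the matrices $z_jz_j^T$ are distinct. Put $T_X=\{j\text{ light}:\|z_j\|_X>2\}$. Since $\|\cdot\|_X\le|\cdot|$,
$$
\{j\text{ light}:\|a_j\|_X>\tfrac72\}\subset T_X\subset\{j\text{ light}:\|a_j\|_X>\tfrac12\}.
$$
So the light contribution is at most $\mu(T_X)-\nu(T_X)$.

The points $z_jz_j^T$ lie in a space of dimension $D=n(2n+1)$, and each $T_X$ is cut out from them by an open half-space. Partition the light sensors using (P) with $\eta/2$. Then, for all $X$,
$$
\mu(T_X)-\nu(T_X)\le\frac\eta2+\sum_{\text{classes }T}|\mu(T)-\nu(T)|.
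$$
The partition does not depend on $\nu$, so by (8) the right side has mean at most $\eta/2+L(D,\eta/2)\sqrt\beta$. ∎

**Lemma 3.6.** *For each $\eta>0$ there is $\beta=\beta(r,\eta)>0$ with the following property. For every $\beta$-sampler, every $R>0$ and all vectors with $|a_j|^2\le R$,*
$$
\mathbb Eg(\mathbf j)\ge\mathbb Eg(\mathbf j')-\eta\,\phi(R).
$$

*Proof.* Pass from $\mathbf j'$ to $\mathbf j$ by replacing one entry at a time. Conditionally on $\nu$ and the other $r-1$ entries, a replacement changes the law of that entry from $\mu$ to $\nu$. Choose $R_0$ so that, for both functions $\phi$ and all $R\ge R_0$,
$$
\log(1+R)\le2\phi(R),\qquad r(1+\log49)\le\eta\,\phi(R)/2.
$$

*Case $R\ge R_0$.* First let $\phi=\phi_{\rm lin}$, and let $X$ be the sum of $aa^T$ over the other entries. Then $g=\log\det(I+X)+\log(1+\|a\|_X^2)$, where $a$ is the entry being replaced. For $0\le x\le R$,
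$$
\log(1+x)=\int_0^R\frac{\mathbf 1[x>s]}{1+s}\,ds\le\log49+\int_0^R\frac{\mathbf 1[x>49s]}{1+s}\,ds.
$$
Use the equality under $\nu$ and the inequality under $\mu$. Apply Lemma 3.5 with $\eta/(8r)$, and take $\beta$ so small that $C\sqrt\beta\le\eta/(8r)$. The $r$ replacements then lower the mean by at most
$$
r\log49+\tfrac\eta4\log(1+R).
$$
For $\phi_{\rm fix}$ the loss is larger by at most $r$, because $0\le\phi_{\rm lin}-\phi_{\rm fix}\le1$. By the choice of $R_0$, the loss is at most $\eta\phi(R)$ in both cases.

*Case $R\le R_0$.* Let $G$ be the Gram matrix of the $r$ vectors $v_{j_l}=a_{j_l}/\sqrt R$. Its spectrum lies in $[0,r]$, and $g=\phi(R)\operatorname{tr}f_R(G)$ with $f_R(x)=\phi(Rx)/\phi(R)$.

The function $f_R$ vanishes at zero and is $2r(1+R_0)^2$-Lipschitz on $[0,r]$. So it is within $\eta/(4r)$ of a Bernstein polynomial whose degree and coefficients are bounded in terms of $r$ and $\eta$. The trace of this polynomial in $G$ is a linear combination of products of entries of $G$. The absolute values of its coefficients sum to at most some $C'(r,\eta)$.

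As a function of the vector $v$ being replaced, each such product has the form $\langle T,|v|^{2\alpha}v^{\otimes\alpha'}\rangle$. The tensor $T$ depends only on the other vectors and has Euclidean norm at most one. Apply Cauchy–Schwarz, and then (8) to the function $j\mapsto|v_j|^{2\alpha}v_j^{\otimes\alpha'}$. This shows that one replacement changes the mean of the product by at most $\sqrt\beta$. The total loss is therefore at most $(\eta/2+rC'\sqrt\beta)\phi(R)$, which suffices for small $\beta$. ∎

**Theorem 3.7.** *For each $\varepsilon>0$ there is $\beta=\beta(r,\varepsilon)>0$ such that, for every $\beta$-sampler and all vectors $a_j$,*
$$
\mathbb Eg(\mathbf j)\ge(1-\varepsilon)\,\mathbb Eg(\mathbf j').
$$

*Proof.* Put $\omega_j=\phi(|a_j|^2)$ and $\Omega=\mu(\omega)$. We may assume $\Omega>0$. The largest eigenvalue of $\sum_la_{j_l}a_{j_l}^T$ lies between $\max_l|a_{j_l}|^2$ and $\sum_l|a_{j_l}|^2$. Since $\sqrt\phi$ is subadditive,
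$$
\max_l\omega_{j_l}\le g(\mathbf j)\le r\Big(\sum_l\sqrt{\omega_{j_l}}\Big)^2\le r^2\sum_l\omega_{j_l}.\tag{9}
$$
In particular, $\mathbb Eg(\mathbf j')\ge\Omega$.

Fix $\eta>0$ and define $R$ by $\phi(R)=\Omega/\eta$. Call $j$ *large* if $|a_j|^2>R$, so that $\mu(\text{large})\le\eta$. Let $g_0$ be $g$ with all large vectors replaced by zero, and put
$$
\tilde g(\mathbf j)=g_0(\mathbf j)+\sum_{l:\ j_l\text{ large}}\omega_{j_l}.
$$
The last sum has the same mean under $\mathbf j$ and $\mathbf j'$. So Lemma 3.6, applied to $g_0$ with accuracy $\eta^2$, gives for small $\beta$
$$
\mathbb E\tilde g(\mathbf j)\ge\mathbb E\tilde g(\mathbf j')-\eta\Omega.\tag{10}
$$

We now compare $g$ with $\tilde g$. They agree on tuples with no large entry. Otherwise, order the tuple so that $a_{j_1}$ is longest, and put $B=\sum_{l\ge2}\sqrt{\omega_{j_l}}\le(r-1)\sqrt{\omega_{j_1}}$. By interlacing, every eigenvalue except the largest is at most $\sum_{l\ge2}|a_{j_l}|^2$. Hence
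$$
\omega_{j_1}\le g\le(\sqrt{\omega_{j_1}}+B)^2+(r-1)B^2,\qquad\omega_{j_1}\le\tilde g\le\omega_{j_1}+rB^2.
$$
Thus $|g-\tilde g|\le r^2B\sqrt{\omega_{j_1}}$. For every tuple, it follows that
$$
|g-\tilde g|\le r^2\sum_{l\ne l'}\mathbf 1[j_l\text{ large}]\sqrt{\omega_{j_l}\omega_{j_{l'}}}.
$$
By (8) and Cauchy–Schwarz, each summand has mean
$$
\mathbb E\big[\nu(\mathbf 1_{\rm large}\sqrt\omega)\,\nu(\sqrt\omega)\big]\le\mu(\mathbf 1_{\rm large}\sqrt\omega)\,\mu(\sqrt\omega)+\beta\Omega\le(\sqrt\eta+\beta)\Omega.
$$
The same bound holds for $\mathbf j'$. Together with (10), this gives
$$
\mathbb Eg(\mathbf j)\ge\mathbb Eg(\mathbf j')-\big(\eta+2r^4(\sqrt\eta+\beta)\big)\Omega.
$$
Choose $\eta$ and then $\beta$ small, and use $\Omega\le\mathbb Eg(\mathbf j')$. ∎

## 4 Nonlinear Bayesian inverse problems

In this section we show that the EIG of a diffusion problem can imitate any discrete entropy function. We then choose entropy functions that violate Theorems 3.2 and 3.7.

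### 4.1 Realization by log-normal diffusion

Write $\operatorname{Ent}$ for Shannon entropy.

**Theorem 4.1.** *Let $Z=(Z_1,\dots,Z_d)$ take finitely many values, and let $\eta>0$. There is a diffusion problem with $d$ candidates such that $|\Psi(S)-\operatorname{Ent}(Z_S)|\le\eta$ for every set $S$.*

*Proof.* For a bounded random vector $F$, let $I_\sigma(F;S)$ denote the right side of (1). For fixed $\sigma$, it is continuous under uniformly bounded convergence of $F$ in probability. Indeed, the densities of $F_S+\sigma\xi_S$ converge pointwise and have common Gaussian upper and lower bounds, so dominated convergence applies. We use this continuity at each approximation below.

*Step 1: rational functions of one random variable.* Label the values of each $Z_j$ by distinct real numbers. Fano's inequality gives $I_\sigma(Z;S)\to\operatorname{Ent}(Z_S)$ as $\sigma\to0$. Fix $\sigma_0$ for which all these errors are below $\eta/4$.

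The variable $s=e^{\zeta_1}/(e^{\zeta_1}+e^{\zeta_2})$ has a continuous distribution on $[0,1]$. So $Z$ has the law of a step function of $s$, and this step function is a bounded almost sure limit of continuous functions of $s$.

The functions
$$
e_t(s)=\frac1{1+(t-1)s},\qquad t>0,
$$
span a dense subspace of $C[0,1]$, because their $t$-derivatives at $t=1$ are nonzero multiples of the monomials. We may therefore replace $Z_j$ by
$$
G_j=\sum_{i=1}^n(\alpha_{ji}^+-\alpha_{ji}^-)\,e_{t_i}(s),\qquad\alpha_{ji}^\pm>0,
$$
with an arbitrarily small change in $I_{\sigma_0}$.

Let $\gamma>0$. Put $t_0=1$, $c_{j0}^\pm=1$, and $c_{ji}^\pm=\gamma\alpha_{ji}^\pm$ for $i\ge1$. Define
$$
Y_j^\pm=\sum_{i=0}^nc_{ji}^\pm e_{t_i}(s),\qquad U_j=\frac{Y_j^+}{Y_j^++Y_j^-}.
$$
As $\gamma\to0$,
$$
\frac4\gamma\Big(U_j-\frac12\Big)=\frac{2G_j}{Y_j^++Y_j^-}\longrightarrow G_j\quad\text{uniformly}.
$$
Information is unchanged by shifting the signal, or by rescaling signal and noise together. Hence, for a small fixed $\gamma$ and $\sigma=\gamma\sigma_0/4$,
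$$
|I_\sigma(U;S)-\operatorname{Ent}(Z_S)|\le\eta/2\quad\text{for all }S.
$$
It remains to approximate $U$ in probability by point values of $u$.

*Step 2: a resistor network.* Take a terminal $+$ at potential $1$, a terminal $-$ at potential $0$, and nodes $1,\dots,d$. Join node $j$ to each terminal by $n+1$ parallel branches. Branch $(j,i,\pm)$ consists of two resistors in series, with conductances $c_{ji}^\pm e^{\zeta_1}$ and $(c_{ji}^\pm/t_i)e^{\zeta_2}$. Its total conductance is
$$
\frac{c_{ji}^\pm}{e^{-\zeta_1}+t_ie^{-\zeta_2}}=\frac{c_{ji}^\pm\,e_{t_i}(s)}{e^{-\zeta_1}+e^{-\zeta_2}}.
$$
So the potential at node $j$ is $U_j$. Let $\mathcal E$ be the network energy, as a function of the potentials at all nonterminal nodes, including the branch midpoints. It is a strictly convex quadratic. Denote its minimizer by $U^*$.

*Step 3: the prior mean.* Fix $0<\tau<1/10$ and use coordinates $(x,y)$ on $\mathcal D$. Give each branch a closed horizontal rectangle, called its lane, that spans $\frac15\le x\le\frac45$. The lanes are disjoint. The $+$ lanes lie above $y=\frac12$, and the $-$ lanes are their mirror images. The lanes of node $j$ lie in $h_j\le|y-\frac12|\le h_j'$, where
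$$
0<h_1<h_1'<\dots<h_d<h_d'<\tau.
$$
The parts of a lane over $[\frac13,\frac13+\tau]$ and $[\frac23,\frac23+\tau]$ are its two *resistors*. The rest of the lane is *wire*. We add the following pieces of wire:

- the bar $[\frac1{10},\frac15]\times[\frac12+h_1,1]$, which joins the $+$ lanes to the top edge;
- its mirror image, which joins the $-$ lanes to the bottom edge;
- for each $j$, the half annulus $\{x\ge\frac45,\ h_j\le\max(x-\frac45,|y-\frac12|)\le h_j'\}$, which joins the right ends of the lanes of node $j$.

The connected components of wire are Lipschitz polygons, and they correspond to the nodes of the network. Place $x_j$ in the interior of the $j$th half annulus.

On a resistor of width $w$ that represents the conductance $ce^{\zeta_1}$ or $ce^{\zeta_2}$, set $e^{m_{\rm pr}}=c\tau/w$. Set $e^{m_{\rm pr}}=1/\delta$ on the wires and $e^{m_{\rm pr}}=\delta$ everywhere else.

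*Step 4: convergence.* Fix a path of $\zeta$, and let $o_\tau$ be its largest oscillation over distances at most $2\tau$. Take a Lipschitz function that satisfies the Dirichlet conditions, equals $U^*$ on the wires, and is affine on each resistor. Since $u$ minimizes energy, comparison with this function gives
$$
\int_{\mathcal D}e^m|\nabla u|^2\le e^{o_\tau}\mathcal E(U^*)+O(\delta).
$$
Thus $\nabla u\to0$ in $L^2$ on the wires as $\delta\to0$. Since $0\le u\le1$, every sequence $\delta\to0$ has a subsequence along which $u$ converges in $H^1$ to a constant on each component of wire. By continuity of traces, the constants on the two terminal components are $1$ and $0$. Let $U'$ be the vector of the remaining constants.

By Cauchy–Schwarz, the energy in a resistor is at least $e^{-o_\tau}$ times its network conductance times the squared difference of the means of $u$ on its two ends. Passing to the limit gives
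$$
\mathcal E(U')\le e^{2o_\tau}\mathcal E(U^*).
$$
By strict convexity, all such limits $U'$ approach $U^*$ as $\tau\to0$.

Near $x_j$, the function $u-U_j'$ solves $\nabla\cdot(e^\zeta\nabla v)=0$, an equation that does not involve $\delta$. Local boundedness [16, Theorem 8.17] turns its $L^2$ convergence into $u(x_j)\to U_j'$. We conclude that
$$
\lim_{\tau\to0}\limsup_{\delta\to0}|u(x_j)-U_j|=0
$$
for every path. The differences are bounded, so the same holds in expectation.

Finally, fix small $\tau$ and $\delta$ and mollify $m_{\rm pr}$. For each path, the coefficients converge almost everywhere with common positive upper and lower bounds. The solutions therefore converge in $H^1$, and also at the points $x_j$ by the interior Hölder estimate [16, Theorem 8.24]. ∎

### 4.2 The exact worst-case distortion

**Theorem 4.2.** *Let $r\ge2$ and $0<\varepsilon<1$. There is a diffusion problem with $\overline\Psi\ge(1-\varepsilon)\max_{|S|=r}\Psi(S)>0$ and the following property. For every offline criterion $\Phi$, some design $S$ satisfies*
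$$
\Phi(S)\ge(1-\varepsilon)\,\overline\Phi,\qquad\Psi(S)\le\frac{1+\varepsilon}r\,\overline\Psi.\tag{11}
$$
*Consequently, the supremum of $\kappa_r(\Psi)$ equals $r$, whether it is taken over diffusion problems or over all problems.*

*Proof.* Fix an integer $k>2/\varepsilon$ and let $q$ be a large prime. Index the candidates by the matrices in $V=\mathbb F_q^{k\times rk}$. Let $z$ be uniform in $\mathbb F_q^{rk}$, and put $Z_A=Az$ for $A\in V$.

*Uniform designs.* The $r$ independent uniform matrices in $\mathbf j'$ stack to a square matrix. It is invertible with probability at least $1-1/(q-1)$. In that event the $r$ sensors are distinct and determine $z$. Conditionally on being distinct, they form a uniform design. So the average entropy of a design is at least
$$
\Big(1-\frac1{q-1}\Big)rk\log q,\tag{12}
$$
while no design has entropy above $rk\log q$.

*Redundant designs.* Choose $A\in V$ and $v\in\mathbb F_q^{rk}$ independently and uniformly. Given $(A,v)$, let $\nu$ be the law of $A+wv^T$ with $w$ uniform in $\mathbb F_q^k$. The corresponding tuple has entries $j_l=A+w_lv^T$. All its observations are functions of $(Az,v^Tz)$, so their joint entropy is at most
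$$
(k+1)\log q.\tag{13}
$$

*The sampler property.* Clearly $\mathbb E\nu=\mu$. The variance bound is the usual character computation for bilinear forms; compare [17]. For $C\in V$, let $\psi_C(A)=\exp(2\pi i\operatorname{tr}(C^TA)/q)$. Then $\nu(\psi_C)=\psi_C(A)\mathbf 1[Cv=0]$. Expanding $f$ in characters and averaging over $A$ gives
$$
\mathbb E|\nu(f)-\mu(f)|^2=\sum_{C\ne0}|\hat f(C)|^2\,\mathbb P(Cv=0)\le\frac1q\,\mu(|f|^2).
$$
So $\nu$ is a $1/q$-sampler.

*Comparison.* Extend $\Phi$ to tuples, term by term, as in Section 3.3. For $q$ large in terms of $r$ and $\varepsilon$ alone, Theorem 3.7 gives
$$
\mathbb E\Phi(\mathbf j)\ge(1-\varepsilon/2)\,\mathbb E\Phi(\mathbf j').
$$

We must discard tuples with repeated entries. The event $\mathcal R$ that $\mathbf j$ has a repetition has probability at most $r^2/q$. It depends only on $(v,w_1,\dots,w_r)$, and each single entry $j_l$ is uniform and independent of these variables. So (9) gives, for every term of $\Phi$,
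$$
\mathbb E[g(\mathbf j)\mathbf 1_{\mathcal R}]\le r^3\Omega\,\mathbb P(\mathcal R)\le\frac{r^5}q\,\mathbb Eg(\mathbf j').
$$
The constant term obeys the same final bound. Hence, for large $q$,
$$
\mathbb E[\Phi(\mathbf j)\mathbf 1_{\mathcal R^c}]\ge\Big(1-\frac\varepsilon2-\frac{r^5}q\Big)\Big(1-\frac1{q-1}\Big)\overline\Phi\ge(1-\varepsilon)\overline\Phi.
$$
So some design satisfying (13) has $\Phi(S)\ge(1-\varepsilon)\overline\Phi$.

Now apply Theorem 4.1 to $Z$ with a sufficiently small $\eta$. For large $q$, (12) and (13) give the stated bounds on $\Psi$. None of the choices of $k$, $q$ and $\eta$ depends on $\Phi$. This proves (11).

If $\Psi\le\Phi\le\kappa\Psi$ on all designs, then (11) gives
$$
(1-\varepsilon)\overline\Psi\le\Phi(S)\le\kappa\,\frac{1+\varepsilon}{r}\,\overline\Psi.
$$
Thus $\kappa_r(\Psi)\ge r(1-\varepsilon)/(1+\varepsilon)$. Let $\varepsilon\to0$ and use Proposition 2.2. ∎

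In this example a random design is nearly optimal. Suppose that a criterion reproduces this fact, so that $\overline\Phi\ge(1-\varepsilon)\max\Phi$. By (11), it then rates as $(1-2\varepsilon)$-optimal a design that collects at most a fraction $(1+\varepsilon)/r$ of the optimal EIG. Such designs are rare, so a validation on randomly drawn designs is unlikely to meet one.

### 4.3 Polynomially many candidate sensors

The number of candidates in Theorem 4.2 is very large. Reed–Muller codes give a nearly linear loss with far fewer.

**Theorem 4.3.** *Let $r,n\ge2$ be integers. There is a diffusion problem with $d<(2r)^n$ candidates and $\overline\Psi>0$ such that, for every block criterion $\Phi$, some design $S$ satisfies*
$$
\Phi(S)\ge\frac{\overline\Phi}{32},\qquad\Psi(S)\le\frac{3n}{r^{1-1/n}}\,\overline\Psi.
$$
*In particular $\kappa_r(\Psi)\ge r^{1-1/n}/(96n)$, and this bound also holds when block criteria are allowed.*

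*Proof.* Let $q$ be a power of two with $r\le q<2r$, and index the candidates by $V=\mathbb F_q^n$. Let $t$ be the least integer with $\binom{n+t}n\ge r$. The inequalities $\binom{n+i}n\ge2i+1$ and $\binom{n+i}n\ge(1+i/n)^n$ imply
$$
t\le q/2,\qquad t+1\le nr^{1/n}.
$$
Let $f$ be a uniformly random polynomial over $\mathbb F_q$ in $n$ variables of total degree at most $t$, and put $Z_x=f(x)$. Then $\operatorname{Ent}(Z_S)$ equals $\log q$ times the rank of the evaluation functionals at the points of $S$.

Draw a uniform design one point at a time. Before each draw, fewer than $r$ points have been chosen, so a nonzero polynomial of degree at most $t$ vanishes on all of them. By the Schwartz–Zippel lemma, it is nonzero on at least a fraction $1-t/q\ge\frac12$ of $V$. Each draw therefore raises the rank with probability at least $\frac12$. The average entropy of a design is thus at least $(r/2)\log q$.

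Now let $S$ be a uniform $r$-subset of a uniform affine line. The restriction of $f$ to a line has degree at most $t$, so
$$
\operatorname{Ent}(Z_S)\le(t+1)\log q\le nr^{1/n}\log q.
$$
The affine group is transitive on ordered pairs of distinct points. Hence $S$ has the same one-point and two-point inclusion probabilities as a uniform design. Both satisfy (5) with
$$
p_j=\frac rd,\qquad\theta=\frac{(r-1)d}{r(d-1)}\le1.
$$
Theorem 3.2 gives $\mathbb E\Phi(S)\ge\overline\Phi/32$, so some collinear design has $\Phi(S)\ge\overline\Phi/32$.

Apply Theorem 4.1 with $\eta$ small enough to turn the entropy ratio $2n/r^{1-1/n}$ into an EIG ratio of at most $3n/r^{1-1/n}$. The distortion bound follows as in Theorem 4.2. ∎

Taking $n=2$ gives distortion of order at least $d^{1/4}$ with $d<4r^2$. Taking $n$ of order $\log r$ gives distortion of order at least $r/\log r$ with $d=r^{O(\log r)}$.

## 5 Conclusion

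Design-independent matrices represent the EIG exactly for linear Gaussian problems. For nonlinear problems, their best possible worst-case factor is exactly the number of sensors, and this already happens for log-normal diffusion. The obstruction lies in the form of the online criterion, so it cannot be removed by more samples, higher rank or better linearization points.

Our examples use a prior mean of very high contrast and very small noise, and they do not conflict with the good accuracy observed in [1]. The theorems concern values and near-maximizers of a criterion. They cannot exclude a good exact maximizer, since an unrestricted offline stage could encode the optimal design in a diagonal matrix. They also do not cover criteria that relinearize for each design or that subtract log-determinants.

We have not determined (i) the exact growth of the distortion with $d$, (ii) whether the supremum is still exactly $r$ for block criteria, or (iii) whether the distortion is bounded for the diffusion problem with zero prior mean.

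## References

[1] K. Wu, P. Chen, O. Ghattas. A fast and scalable computational framework for large-scale and high-dimensional Bayesian optimal experimental design. arXiv:2010.15196.

[2] Q. Long, M. Scavino, R. Tempone, S. Wang. Fast estimation of expected information gains for Bayesian experimental designs based on Laplace approximations. *Comput. Methods Appl. Mech. Engrg.* 259, 2013.

[3] J. Go, P. Chen. Accurate, scalable, and efficient Bayesian optimal experimental design with derivative-informed neural operators. arXiv:2312.14810.

[4] F. Li, A. Belhadji, Y. Marzouk. Nonlinear Bayesian optimal experimental design using logarithmic Sobolev inequalities. arXiv:2402.15053.

[5] M. Doumbouya, A. Vidard, O. Zahm. Certified Bayesian optimal experimental design: from expected information gain to signal-to-noise ratio. arXiv:2609.32282.

[6] M.-F. Balcan, N. J. A. Harvey. Submodular functions: learnability, structure, and optimization. *SIAM J. Comput.* 47, 2018.

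[7] N. R. Devanur, S. Dughmi, R. Schwartz, A. Sharma, M. Singh. On the approximation of submodular functions. arXiv:1304.4948.

[8] S. Dughmi, Y. H. Kalayci, N. Patel. Limitations of stochastic selection with pairwise independent priors. arXiv:2310.05240.

[9] A. Gupta, J. Hu, G. Kehne, R. Levin. Pairwise-independent contention resolution. *IPCO*, 2024.

[10] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* 65, 2002.

[11] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

[12] B. Barak, Z. Dvir, A. Wigderson, A. Yehudayoff. Rank bounds for design matrices with applications to combinatorial geometry and locally correctable codes. *STOC*, 2011.

[13] J. Fox, M. Gromov, V. Lafforgue, A. Naor, J. Pach. Overlap properties of geometric expanders. *J. Reine Angew. Math.* 671, 2012.

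[14] L. Borcea, G. C. Papanicolaou. Network approximation for transport properties of high contrast materials. *SIAM J. Appl. Math.* 58, 1998.

[15] J. Matoušek. Efficient partition trees. *Discrete Comput. Geom.* 8, 1992.

[16] D. Gilbarg, N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order.* Second edition, Springer, 1983.

[17] P. Delsarte. Bilinear forms over a finite field, with applications to coding theory. *J. Combin. Theory Ser. A* 25, 1978.
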